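# Locally Private Hypothesis Selection without Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hypothesis selection under $\varepsilon$-Local Differential Privacy (LDP) when all users report at once. Given $k$ candidate distributions, the server must output a distribution whose total variation error is at most $C$ times that of the best candidate, plus $\alpha$. For constant $C$, the best known non-interactive protocol uses $\tilde O(k^{3/2})$ samples, and the best lower bound is $\Omega(k\log k)$. We show that the exponent can be brought arbitrarily close to $1$: for every integer $t\ge1$, factor $4t-1$ is achievable with $O\big(\frac{t^2k^{1+1/t}\log k}{\alpha^2\varepsilon^2}\big)$ samples and one bit per user. We also prove that every protocol which outputs a candidate and has factor below $7$ needs $\Omega\big(\frac{k^2}{\alpha^2\varepsilon^2}\big)$ samples. Hence $7$ is exactly the smallest factor at which the exponent drops below $2$. For protocols that may output any distribution, factor $2+\xi$ is achievable with polynomially many samples for every fixed $\xi>0$, but the non-private optimum $2$ is not.

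## 1 Introduction

Hypothesis selection is a basic primitive of density estimation (Yatracos, 1985; Devroye & Lugosi, 2001). A learner knows $k$ candidate distributions and receives samples from an unknown distribution $p$, which need not be a candidate. It must output a distribution within total variation distance $C\cdot\mathrm{OPT}+\alpha$ of $p$, where $\mathrm{OPT}$ is the distance from $p$ to the nearest candidate. Without privacy, $O(\log k/\alpha^2)$ samples suffice. The best factor is $C=3$ for *proper* learners, which output a candidate, and $C=2$ for *improper* learners (Bousquet et al., 2019). When the samples are personal records, their owners may be unwilling to give them to the learner.

Local Differential Privacy (Warner, 1965; Kasiviswanathan et al., 2011) lets each user randomize her sample before sending it. Gopi et al. (2020) initiated hypothesis selection in this model. They showed that $\Omega(k)$ samples are necessary and that $\tilde O(k)$ suffice with $O(\log\log k)$ rounds of interaction. Pour et al. (2024) improved the upper bound to $O(k)$.

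However, interaction requires the server to wait for some users before it can question others, and the one-round problem is much less understood. The lower bound is $\Omega(k\log k)$ (Ullman, 2018; Gopi et al., 2020). The near-linear non-interactive protocol of Gopi et al. needs $p$ to be extremely close to a candidate, and does not give a constant factor. Comparing all pairs gives factor $3$ with $\tilde O(k^2)$ samples. Kamath et al. (2025) broke the quadratic barrier, obtaining factor $13$ with $\tilde O(k^{3/2})$ samples. This leaves two questions. How small can the exponent of $k$ be for a constant factor? And is a loss in the factor necessary to go below $k^2$?

**Main Difficulty:** Two candidates are compared by estimating the probability of their *Scheffé set*, on which the first has larger density. There are order $k^2$ such sets, and under LDP each is estimated by its own group of users. An interactive server can find out which comparisons matter. A non-interactive server must commit in advance to questions that resolve every pair. On the other side, $k$ candidates span only $k$ dimensions, and $\tilde O(k)$ samples suffice when $p$ is one of them. A polynomially stronger lower bound must therefore draw its hardness from the misspecification of $p$.

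**Our Contributions:** We answer both questions. Table 1 gives an overview.

**(1)** For every $t\ge1$, we give a proper protocol with factor $4t-1$ that asks about only $O(k^{1+1/t})$ Scheffé sets. Thus the infimum of the exponents achievable with a constant factor is $1$.

**(2)** We prove an $\Omega(k^2)$ lower bound for all non-interactive proper protocols with factor below $7$. The case $t=2$ of (1) shows that the constant $7$ is sharp.

**(3)** For improper protocols with factor $2+\xi$, we show that the sample complexity lies between $k^{\Omega(\xi^{-2/3})}$ and $k^{O(\xi^{-3})}$.

We do not determine whether a single constant factor admits $\tilde O(k)$ samples. We do prove that separating all pairs by a few Scheffé sets, which is the approach of Kamath et al. and of (1), cannot achieve this.

Section 2 sets up the problem. Sections 3 and 4 treat proper and improper protocols, each with upper bounds followed by lower bounds. Section 5 concludes.

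| Output and factor | Previous upper bound | This paper |
|---|---|---|
| Proper, $3\le C<7$ | $\tilde O(k^2)$ | $\tilde\Theta(k^2)$ |
| Proper, $C=7$ | $\tilde O(k^2)$ | $\tilde O(k^{3/2})$ |
| Proper, $C=4t-1$ | $\tilde O(k^{3/2})$ for $C\ge13$ | $\tilde O(k^{1+1/t})$ |
| Improper, $3\le C<4$ | $\tilde O(k^2)$ | $\tilde\Theta(k^2)$ |
| Improper, $C=2+\xi$ | | $k^{\Omega(\xi^{-2/3})}$ to $k^{O(\xi^{-3})}$ |

*Table 1. Non-interactive sample complexity as a function of $k$, for fixed $C$, $\varepsilon$ and small fixed $\alpha,\beta$. Tildes hide powers of $\log k$. The previous lower bound in every row is $\Omega(k\log k)$.*

### 1.1 Other Related Work

Bun et al. (2019) and Aliakbarpour et al. (2025) study hypothesis selection under central privacy. Without privacy, Kale et al. (2026) attain factor $2$ with the optimal number of samples, and Zou (2026) attains factor $3$ in near-linear time through weighted medians. Afzali et al. (2026) give locally private agnostic learners for structured univariate densities.

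For other tasks, Kasiviswanathan et al. (2011) and Dagan & Feldman (2020) separate interactive from non-interactive LDP. Our lower bounds follow their general strategy of hiding the relevant information in one of many orthogonal directions.

## 2 Preliminaries

### 2.1 Hypothesis Selection

Let $\mathcal H=\{h_1,\dots,h_k\}$, with $k\ge2$, be distinct distributions on a finite domain $\mathcal X$. None of our sample bounds depends on $|\mathcal X|$. Write
$$d(p,q)=\max_{S\subseteq\mathcal X}|p(S)-q(S)|=\tfrac12\sum_x|p(x)-q(x)|.$$
For the unknown distribution $p$, let $\mathrm{OPT}=\min_i d(p,h_i)$, attained at $i^*$.

**Definition 1.** A protocol is *$(C,\alpha,\beta)$-accurate* for $\mathcal H$ if, for every $p$, its output $\hat q$ satisfies $d(p,\hat q)\le C\cdot\mathrm{OPT}+\alpha$ with probability at least $1-\beta$. It is *proper* if $\hat q\in\mathcal H$ always.

The Scheffé set of an ordered pair is $S_{ij}=\{x:h_i(x)>h_j(x)\}$.

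**Fact 1.** $h_i(S_{ij})-h_j(S_{ij})=d(h_i,h_j)$.

Throughout, $\alpha,\varepsilon\in(0,1]$ and $\beta\in(0,1/3]$.

### 2.2 Non-Interactive Local Differential Privacy

**Definition 2.** A channel $Q$ is *$\varepsilon$-LDP* if $Q(E\mid x)\le e^\varepsilon Q(E\mid x')$ for all inputs $x,x'$ and events $E$. In a *non-interactive $\varepsilon$-LDP protocol*, $n$ users hold independent samples from $p$. A public random seed, independent of the data, determines an $\varepsilon$-LDP channel for each user. The users apply their channels independently. The output is a function of the *transcript*, which consists of the seed and the $n$ messages.

Our lower bounds apply to all such protocols. Our upper bounds need no seed and use only randomized response, as follows.

Given a family $\mathcal F$ of $M$ sets and a tolerance $\gamma$, assign $\lceil 5\ln(2M/\beta)/(\gamma^2\varepsilon^2)\rceil$ users to each $S\in\mathcal F$. Each of them computes $+1$ if her sample lies in $S$ and $-1$ otherwise. She flips this sign with probability $1/(1+e^\varepsilon)$ and sends it. With $\bar Y_S$ the average report of the group, put
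$$\hat p(S)=\frac12+\frac12\cdot\frac{e^\varepsilon+1}{e^\varepsilon-1}\,\bar Y_S .$$

**Lemma 1.** *This procedure is non-interactive and $\varepsilon$-LDP. With probability at least $1-\beta$, we have $|\hat p(S)-p(S)|\le\gamma$ for all $S\in\mathcal F$.*

*Proof.* The probability of either report changes by a factor of at most $e^\varepsilon$ between inputs. The estimate $\hat p(S)$ is an average of independent variables with mean $p(S)$, each in an interval of length $\frac{e^\varepsilon+1}{e^\varepsilon-1}\le3/\varepsilon$. Apply Hoeffding's inequality and a union bound. ∎

## 3 Proper Hypothesis Selection in One Round

We first recall the quadratic baseline, then show that most of its questions are redundant. Lower bounds follow in Section 3.3.

### 3.1 A Direct Algorithm with Quadratic Sample Complexity

Algorithm 1 is the minimum distance estimator, restricted to a family $\mathcal F$.

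> **Algorithm 1: Select$(\mathcal F,\gamma)$**
>
> 1. Obtain $\hat p(S)$ for all $S\in\mathcal F$ as in Lemma 1.
> 2. Compute $\hat w_i=\max_{S\in\mathcal F}|\hat p(S)-h_i(S)|$ for all $i$.
> 3. Output $h_{\hat\imath}$, where $\hat\imath$ minimizes $\hat w_i$.

**Definition 3.** A family $\mathcal F$ is *$\kappa$-separating* if for all $i\ne j$ some $S\in\mathcal F$ satisfies $|h_i(S)-h_j(S)|\ge d(h_i,h_j)/\kappa$.

The next lemma is classical for $\kappa=1$. The relaxed form is due to Kamath et al. (2025).

**Lemma 2.** *If $\mathcal F$ is $\kappa$-separating, Algorithm 1 is $(2\kappa+1,\,2\kappa\gamma,\,\beta)$-accurate.*

*Proof.* On the event of Lemma 1, $\hat w_{\hat\imath}\le\hat w_{i^*}\le\mathrm{OPT}+\gamma$. Therefore
$$d(h_{\hat\imath},h_{i^*})\le\kappa(\hat w_{\hat\imath}+\hat w_{i^*})\le2\kappa(\mathrm{OPT}+\gamma).$$
Add $d(h_{i^*},p)=\mathrm{OPT}$. ∎

By Fact 1, one Scheffé set per pair gives a $1$-separating family. This yields factor $3$ with $O\big(\frac{k^2\log(k/\beta)}{\alpha^2\varepsilon^2}\big)$ users.

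### 3.2 An Improved Algorithm with Almost Linear Sample Complexity

A set that distinguishes $h_i$ from $h_j$ must also distinguish some consecutive pair on every short path from $i$ to $j$. Kamath et al. (2025) exploit this for triangles. We exploit it for all short cycles, by repeatedly adding a question for the most distant pair that is still unresolved.

> **Algorithm 2: Sparse-Select$(t)$**
>
> 1. Initialize $\mathcal F=\emptyset$ and a graph $\Gamma$ on $[k]$ with no edges.
> 2. For each pair $i<j$, in nonincreasing order of $d(h_i,h_j)$: if
> $$|h_i(S)-h_j(S)|<\frac{d(h_i,h_j)}{2t-1}\quad\text{for all }S\in\mathcal F,$$
> add $S_{ij}$ to $\mathcal F$ and the edge $\{i,j\}$ to $\Gamma$.
> 3. Run Select$\big(\mathcal F,\ \alpha/(4t-2)\big)$.

Steps 1 and 2 use no data and take time polynomial in $k$ and $|\mathcal X|$.

**Theorem 1.** *For every integer $t\ge1$, Algorithm 2 is a proper non-interactive $\varepsilon$-LDP protocol. It is $(4t-1,\alpha,\beta)$-accurate and uses*
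$$O\!\left(\frac{t^2\,k^{1+1/t}\log(k/\beta)}{\alpha^2\varepsilon^2}\right)$$
*users, each sending one bit.*

Taking $t=2$ gives $\tilde O(k^{3/2})$ samples with factor $7$ in place of $13$. Taking $t=3$ gives $\tilde O(k^{4/3})$ samples with factor $11$. Taking $t=\lceil\log_2k\rceil$ gives $\tilde O(k)$ samples with factor $O(\log k)$.

The proof rests on the following lemma. Bounding size through girth is the method used for greedy spanners by Althöfer et al. (1993). They scan edges from shortest to longest, and we need the opposite order. That order also appears in the adaptive estimator of Mahalanabis & Štefankovič (2008).

**Lemma 3.** *The family built by Algorithm 2 is $(2t-1)$-separating and has at most $k^{1+1/t}+k$ members.*

*Proof.* A skipped pair is separated by an earlier set. An added pair is separated by its own Scheffé set, by Fact 1. This proves the first claim.

Suppose $\Gamma$ contains a cycle of length $g\le2t$. Let $\{i,j\}$ be the edge of this cycle that was added first, and let $S=S_{ij}$. Every other edge $\{a,b\}$ of the cycle was added while $S\in\mathcal F$, and it came later in the order. Hence
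$$|h_a(S)-h_b(S)|<\frac{d(h_a,h_b)}{2t-1}\le\frac{d(h_i,h_j)}{2t-1}.$$
These $g-1$ edges form a path from $i$ to $j$. Summing along the path gives
$$d(h_i,h_j)=h_i(S)-h_j(S)<\frac{g-1}{2t-1}\,d(h_i,h_j)\le d(h_i,h_j),$$
a contradiction. So $\Gamma$ has no cycle of length at most $2t$.

We finish with the standard Moore bound. Suppose $\Gamma$ has more than $k(k^{1/t}+1)$ edges. Repeatedly deleting vertices of degree at most $k^{1/t}+1$ leaves a nonempty subgraph whose degrees all exceed $k^{1/t}+1$. From any vertex of this subgraph there are more than $k$ non-backtracking walks of length $t$. Two of them have the same endpoint, and their union contains a cycle of length at most $2t$. This is again a contradiction. ∎

*Proof of Theorem 1.* Privacy follows from Lemma 1, since $\mathcal F$ does not depend on the data. Accuracy follows from Lemmas 2 and 3 with $\kappa=2t-1$. The number of users follows from $M\le2k^{1+1/t}$ and $\gamma=\alpha/(4t-2)$. ∎

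### 3.3 Lower Bounds

Theorem 1 moves from factor $3$ to factor $7$ in order to reduce the exponent. No protocol can do so with a smaller loss.

**Theorem 2.** *Let $1\le C<7$, $\delta=(7-C)/32$ and $\alpha\le2\delta^3$. For every $k\ge2$ there is a class of $k$ hypotheses for which every proper, $(C,\alpha,\beta)$-accurate, non-interactive $\varepsilon$-LDP protocol has*
$$n\ge\frac{\delta^4\,k^2\ln(1/\beta)}{60\,\alpha^2\varepsilon^2}.$$

For fixed $C\in[3,7)$, this matches Section 3.1 within a factor $O(\log k)$, and within a constant factor when $\beta\le1/k$.

The theorem also shows a polynomial benefit of interaction. The estimator of Mahalanabis & Štefankovič (2008) attains factor $3$ from $k-1$ adaptively chosen Scheffé sets, and hence from $\tilde O(k)$ interactive users. The separation of Pour et al. (2024) was a factor of $\log k$.

The proof uses a form of the standard $\chi^2$ argument for local privacy (compare Duchi et al., 2018; Ullman, 2018; Edmonds et al., 2020), proved in Appendix A.

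**Lemma 4.** *Let $\mu$ be a distribution on $\mathcal X$. For $I$ in a finite index set, let $p_I,p_I'$ be distributions with $p_I(x)-p'_I(x)=\mu(x)\chi_I(x)$. Suppose the functions $\chi_I$ are pairwise orthogonal in $L_2(\mu)$ and $\mathbb E_\mu\chi_I^2\le\Lambda$. Then the transcript laws $P_I,P_I'$ of any non-interactive $\varepsilon$-LDP protocol with $n$ users satisfy*
$$\sum_I\mathrm{KL}(P_I\,\|\,P_I')\le9n\varepsilon^2\Lambda.$$

We sketch the hard instance. Split the hypotheses into two halves. Attach to each hypothesis $i$ an independent variable $a_i\ge0$ that has mean $1$ and is rarely nonzero. For $u,v$ in opposite halves, the difference $h_u-h_v$ is a scaled copy of
$$a_u+a_v-1=a_ua_v-(a_u-1)(a_v-1).$$
The left side has $L_1$ norm close to $3$. The term $a_ua_v$ has norm $1$, so moving each hypothesis by $1/2$ removes it. What remains is one of about $k^2/4$ orthogonal functions, and Lemma 4 applies. Choosing from the wrong half then costs about $3+1/2$, against an optimum of $1/2$. Appendix B gives the full proof.

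For large $t$, the exponent $1+\Theta(1/t)$ in Lemma 3 is the right one for Scheffé sets.

**Theorem 3.** *For every integer $t\ge1$ and infinitely many $k$, there is a class of $k$ hypotheses for which every $(2t-1)$-separating family of Scheffé sets has at least $\frac12k^{1+1/(8t)}$ members.*

The hypotheses are endpoint laws of short random walks on a graph of large girth (Appendix C). Unlike Theorem 2, this result limits one method and is not a lower bound for all protocols.

## 4 Improper Hypothesis Selection in One Round

### 4.1 Upper Bound near Factor Two

To go below factor $3$, we compare many hypotheses at once. Fix an integer $s\ge6$ and let $R=2s^3$. For a tuple $J=(j_1,\dots,j_R)\in[k]^R$ and a point $x$, sort the positions $a\in[R]$ by nonincreasing $h_{j_a}(x)$, breaking ties by position. For $m,a\in[R]$, define
$$S_{J,m,a}=\{x:\ a\text{ is among the first }m\text{ positions at }x\}.$$
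Let $\mathcal F_s$ be the family of these sets, so that $|\mathcal F_s|\le R^2k^R$.

> **Algorithm 3: Tuple-Select$(s)$**
>
> 1. Run Steps 1 and 2 of Algorithm 1 with $\mathcal F_s$ and $\gamma=\alpha/4$.
> 2. Output any distribution $q$ with $d(q,h_i)\le(1+6/s)(\hat w_i+\gamma)$ for all $i$. If there is none, output $h_1$.

**Theorem 4.** *Algorithm 3 is non-interactive, $\varepsilon$-LDP and $(2+6/s,\alpha,\beta)$-accurate. It uses $k^{O(s^3)}\log(1/\beta)/(\alpha^2\varepsilon^2)$ users.*

Fitting $q$ to a vector of lower bounds on the distances, and proving feasibility by minimax, is the approach of Bousquet et al. (2019). We need to show that tuples of a fixed length suffice up to a multiplicative error. Appendix D proves this in the following form.

**Lemma 5.** *Let $p$ be any distribution and $w_i=\max_{S\in\mathcal F_s}|p(S)-h_i(S)|$. Some distribution $q$ satisfies $d(q,h_i)\le(1+6/s)w_i$ for all $i$.*

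*Proof of Theorem 4.* Privacy and the number of users follow from Section 2.2. On the event of Lemma 1, $\hat w_i+\gamma\ge w_i$ for all $i$, so Step 2 is feasible by Lemma 5. Also $\hat w_{i^*}+\gamma\le\mathrm{OPT}+2\gamma$. Therefore
$$d(p,q)\le\mathrm{OPT}+(1+6/s)(\mathrm{OPT}+2\gamma)\le(2+6/s)\,\mathrm{OPT}+\alpha.\qquad∎$$

### 4.2 Lower Bounds

The instance of Theorem 2 remains hard for improper protocols, at a smaller factor.

**Theorem 5.** *Let $1\le C<4$, $\delta=(4-C)/32$ and $\alpha\le2\delta^3$. Then the conclusion of Theorem 2 holds without the restriction to proper protocols.*

Closer to factor $2$, the exponent of $k$ is unbounded.

**Theorem 6.** *Let $r\ge3$ be odd, $k\ge r+1$, $C\le2+\frac18r^{-3/2}$ and $\alpha,\beta\le10^{-3}r^{-3}$. There is a class of $k$ hypotheses for which every $(C,\alpha,\beta)$-accurate non-interactive $\varepsilon$-LDP protocol has*
$$n\ge\frac{c}{r^{10}\alpha^2\varepsilon^2}\binom{k-1}{r},$$
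*where $c>0$ is an absolute constant.*

Since $r$ is arbitrary, no non-interactive protocol attains factor $2$ with $\mathrm{poly}(k,1/\alpha,1/\beta,1/\varepsilon)$ users. Interactive protocols do attain it: the adaptive algorithm of Bousquet et al. (2019) makes polynomially many statistical queries, and each can be answered by fresh users.

In the hard instance, a pointwise median of $r+1$ hypotheses is the majority of $r$ bits. Majority is correlated with the parity of those bits, and a one-round protocol cannot track all $\binom{k-1}{r}$ parities. Appendix E turns this into a proof.

## 5 Conclusion and Future Work

We have shown that non-interactive locally private hypothesis selection admits a constant factor with $O(k^{1+\eta})$ samples, for every fixed $\eta>0$. For proper protocols, the exponent is exactly $2$ for factors in $[3,7)$ and at most $3/2$ from factor $7$ onward. For improper protocols, it is finite for every factor above $2$ and diverges as the factor approaches $2$.

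The exact exponent for fixed $C\ge7$ remains open, including the possibility that it equals $1$. By Theorem 3, reaching exponent $1$ at a fixed factor would require more than a separating family of Scheffé sets. It would also be interesting to close the gap between $\xi^{-2/3}$ and $\xi^{-3}$ in Section 4.

## References

- Afzali, M., Ashtiani, H., and Sabato, S. Efficient agnostic learning of univariate densities under local differential privacy. arXiv:2610.21033, 2026.
- Aliakbarpour, M., Shi, Z., Stevens, R., and Wang, V. X. Nearly-linear time private hypothesis selection with the optimal approximation factor. arXiv:2506.01162, 2025.
- Althöfer, I., Das, G., Dobkin, D., Joseph, D., and Soares, J. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 1993.
- Bousquet, O., Kane, D., and Moran, S. The optimal approximation factor in density estimation. *COLT*, 2019.
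- Bun, M., Kamath, G., Steinke, T., and Wu, Z. S. Private hypothesis selection. *NeurIPS*, 2019.
- Dagan, Y. and Feldman, V. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
- Devroye, L. and Lugosi, G. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- Duchi, J., Jordan, M., and Wainwright, M. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- Edmonds, A., Nikolov, A., and Ullman, J. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
- Erdős, P. and Sachs, H. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle*, 1963.
- Gopi, S., Kamath, G., Kulkarni, J., Nikolov, A., Wu, Z. S., and Zhang, H. Locally private hypothesis selection. *COLT*, 2020.
- Kale, S., Shaeiri, A., and Talwar, K. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.
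- Kamath, G., Pour, A. F., Regehr, M., and Woodruff, D. P. Query-efficient locally private hypothesis selection via the Scheffé graph. arXiv:2509.16180, 2025.
- Kasiviswanathan, S., Lee, H., Nissim, K., Raskhodnikova, S., and Smith, A. What can we learn privately? *SIAM J. Computing*, 2011.
- Mahalanabis, S. and Štefankovič, D. Density estimation in linear time. *COLT*, 2008.
- Pour, A. F., Ashtiani, H., and Asoodeh, S. Sample-optimal locally private hypothesis selection and the provable benefits of interactivity. *COLT*, 2024.
- Ullman, J. Tight lower bounds for locally differentially private selection. arXiv preprint, 2018.
- Warner, S. Randomized response: a survey technique for eliminating evasive answer bias. *JASA*, 1965.
- Yatracos, Y. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
- Zou, L.-Y. Hypothesis selection via weighted medians. arXiv:2610.20375, 2026.

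# Appendices

Whenever a reference distribution $\mu$ is fixed, we write $\langle f,g\rangle=\mathbb E_\mu[fg]$ and $\|f\|_1=\mathbb E_\mu|f|$. An output is *acceptable* for $p$ if it satisfies the inequality of Definition 1.

## A Proof of Lemma 4

Fix the seed and one user, with channel $Q$. Let $Q_\mu=\sum_x\mu(x)Q(\cdot\mid x)$, and let $\rho_y(x)$ be the density of $Q(\cdot\mid x)$ with respect to $Q_\mu$ at $y$. By privacy, $\rho_y(x)\in[e^{-\varepsilon},e^\varepsilon]$ for almost every $y$. In particular, under any input distribution the message has density at least $e^{-\varepsilon}$.

Since $\mathbb E_\mu\chi_I=0$, the message densities under $p_I$ and $p_I'$ differ at $y$ by $\langle\chi_I,\rho_y-1\rangle$. KL divergence is at most $\chi^2$ divergence, so the KL divergence between the two message laws is at most
$$e^\varepsilon\int\langle\chi_I,\rho_y-1\rangle^2\,dQ_\mu(y).$$
By Bessel's inequality,
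$$\sum_I\langle\chi_I,\rho_y-1\rangle^2\le\Lambda\,\mathbb E_\mu(\rho_y-1)^2\le\Lambda(e^\varepsilon-1)^2.$$
For $\varepsilon\le1$ we have $e^\varepsilon(e^\varepsilon-1)^2\le e(e-1)^2\varepsilon^2\le9\varepsilon^2$. Thus this user's divergences sum over $I$ to at most $9\varepsilon^2\Lambda$.

Given the seed, the messages are independent, so divergences add over users. This is where non-interactivity is used. The seed has the same law under every input distribution, and averaging over it completes the proof. ∎

## B Proof of Theorems 2 and 5

In both theorems $0<\delta\le3/16$. Set $\tau=\alpha/(2\delta)$, so that $\tau\le\delta^2$.

**The instance.** Partition $[k]$ into sets $U$ and $V$ of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Then $|U||V|\ge k^2/5$. Let $\mathcal X=\{\pm1\}\times\{0,1\}^k$, with points $(z_0,z_1,\dots,z_k)$. Under $\mu$ the coordinates are independent, $z_0$ is uniform, and $z_1,\dots,z_k$ are Bernoulli$(\delta)$. Put $a_i=z_i/\delta$.

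For a function $g$ of $(z_1,\dots,z_k)$ with $|g|\le\delta^{-2}$, define $[g]=\mu\cdot(1+\tau z_0g)$. This is a probability distribution, and
$$d([g],[g'])=\tfrac\tau2\|g-g'\|_1.$$
For $u\in U$ and $v\in V$, the hypotheses are
$$h_u=[a_u-\tfrac12],\qquad h_v=[\tfrac12-a_v],$$
and the input distributions are
$$p_{uv}=[a_u-\tfrac12-\tfrac12a_ua_v],\qquad p'_{uv}=[\tfrac12-a_v+\tfrac12a_ua_v].$$
All four functions are bounded by $\delta^{-1}+\frac12\delta^{-2}\le\delta^{-2}$. Since $\|a_ua_v\|_1=1$, both $p_{uv}$ and $p'_{uv}$ have $\mathrm{OPT}\le\tau/4$. Moreover,
$$p_{uv}-p'_{uv}=\mu\chi_{uv},\qquad\chi_{uv}=-\tau z_0(a_u-1)(a_v-1).\tag{1}$$

**Proper outputs.** We show that no hypothesis is acceptable for both $p_{uv}$ and $p'_{uv}$ when $\delta=(7-C)/32$. For any $w\in V$, possibly equal to $v$, we have $d(p_{uv},h_w)=\frac\tau2\|F\|_1$, where
$$F=a_u+a_w-1-\tfrac12a_ua_v.$$
Consider the following four disjoint events.

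| Event | Probability | Lower bound on $\lvert F\rvert$ |
|---|---|---|
| $z_u=0,\ z_w=0$ | $(1-\delta)^2$ | $1$ |
| $z_u=0,\ z_w=1$ | $\delta(1-\delta)$ | $1/\delta-1$ |
| $z_u=1,\ z_v=0$ | $\delta(1-\delta)$ | $1/\delta-1$ |
| $z_u=1,\ z_v=1$ | $\delta^2$ | $1/(2\delta^2)-2/\delta$ |

They give $\|F\|_1\ge3(1-\delta)^2+\frac12-2\delta\ge\frac72-8\delta$. Hence
$$d(p_{uv},h_w)\ge\frac\tau4(7-16\delta)=\frac{C\tau}4+4\delta\tau=\frac{C\tau}{4}+2\alpha.$$
So no hypothesis in $V$ is acceptable for $p_{uv}$. Exchanging the roles of $U$ and $V$, the same calculation shows that no hypothesis in $U$ is acceptable for $p'_{uv}$.

**Improper outputs.** Now let $\delta=(4-C)/32$. Since $\|a_i-1\|_1=2(1-\delta)$, equation (1) gives
$$d(p_{uv},p'_{uv})=2\tau(1-\delta)^2\ge2\tau-4\delta\tau.$$
If some distribution were acceptable for both inputs, this distance would be at most $2(C\tau/4+\alpha)=2\tau-12\delta\tau$. So again no output is acceptable for both.

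**Conclusion.** In either case, consider the event that the output is acceptable for $p_{uv}$. It has probability at least $1-\beta$ under $p_{uv}$ and at most $\beta$ under $p'_{uv}$. By data processing and $\beta\le1/3$,
$$\mathrm{KL}(P_{uv}\,\|\,P'_{uv})\ge(1-2\beta)\ln\frac{1-\beta}\beta\ge\frac15\ln\frac1\beta.$$
The variables $a_i-1$ are independent and centered, with variance at most $1/\delta$. So the $\chi_{uv}$ are pairwise orthogonal and $\mathbb E_\mu\chi_{uv}^2\le\tau^2/\delta^2=\alpha^2/(4\delta^4)$. Lemma 4 yields
$$\frac{k^2}{25}\ln\frac1\beta\le\frac{9n\varepsilon^2\alpha^2}{4\delta^4},$$
which implies both theorems. ∎

## C Proof of Theorem 3

Erdős & Sachs (1963) proved that for all $\Delta,g\ge3$ there is a $\Delta$-regular graph of girth at least $g$ with at most $4\sum_{j=1}^{g-2}(\Delta-1)^j$ vertices.

Let $L=2t$, take any integer $\Delta>4L^2$, and apply this result with $g=4L+1$. We may take the graph to be connected. Its number of vertices $k$ satisfies $\Delta<k\le\Delta^{4L}$. The girth gives the following property.

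$(\ast)$ *Two different non-backtracking walks with the same endpoints have total length greater than $4L$.*

**The instance.** The domain is the vertex set. For each vertex $w$, a sample from $h_w$ is drawn by choosing $j$ uniformly from $\{0,\dots,L-1\}$ and taking the endpoint of a uniform non-backtracking walk of length $j$ from $w$.

Write $D_w(x)$ for the graph distance from $w$ to $x$. By $(\ast)$, if $D_w(x)=j<L$ then $h_w(x)=1/(LN_j)$, where $N_0=1$ and $N_j=\Delta(\Delta-1)^{j-1}$. Otherwise $h_w(x)=0$. Since $N_j$ is strictly increasing,
$$S_{ab}=\{x:\min(D_a(x),L)<\min(D_b(x),L)\}.$$

**Probabilities of Scheffé sets.** Fix $a$ and $w$, and let $x\sim h_w$ be generated with walk length $j$. We claim that, with probability at least $1-1/\Delta$,
$$\min(D_a(x),L)=\min(D_a(w)+j,L).\tag{2}$$
If $D_a(w)\ge2L$, both sides equal $L$. Otherwise, append the random walk to a fixed shortest path from $a$ to $w$. With probability at least $1-1/\Delta$, the result is non-backtracking. Its length is $\ell=D_a(w)+j<3L$, and $D_a(x)\le\ell$. The inequality $D_a(x)<\min(\ell,L)$ would contradict $(\ast)$. This proves (2).

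Applying (2) to both $a$ and $b$ gives
$$|h_w(S_{ab})-\Phi_{ab}(w)|\le\frac2\Delta,\qquad\Phi_{ab}(w)=\mathbf 1\{D_a(w)<D_b(w)\}\Big(1-\frac{D_a(w)}L\Big)_+.\tag{3}$$
For an edge $\{u,v\}$ we have $\Phi_{uv}(u)=1$ and $\Phi_{uv}(v)=0$. Therefore $d(h_u,h_v)\ge1-4/\Delta$.

**Each set serves at most one edge.** Fix $a\ne b$. Call an edge $\{u,v\}$ *exceptional* if $|\Phi_{ab}(u)-\Phi_{ab}(v)|>1/L$. The second factor of $\Phi_{ab}$ changes by at most $1/L$ along an edge. So on an exceptional edge the indicator equals $1$ at one endpoint, say $u$, and $0$ at $v$, and $D_a(u)<L$. It follows that
$$D_a(u)\le D_b(u)-1\le D_b(v)\le D_a(v)\le D_a(u)+1.$$
In particular, $D_a(v)\ge D_a(u)$ and $D_b(u)\ge D_b(v)$.

Hence a shortest path from $a$ to $u$, followed by the edge $uv$ and a shortest path from $v$ to $b$, is non-backtracking. Its length is at most $2L$, and by $(\ast)$ there is at most one such walk from $a$ to $b$. The position of the edge on this walk is determined by $D_b(v)-D_a(u)\in\{0,1\}$. So at most one edge is exceptional.

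For every other edge, (3) and $\Delta>4L^2$ give
$$|h_u(S_{ab})-h_v(S_{ab})|\le\frac1L+\frac4\Delta<\frac{1-4/\Delta}{L-1}\le\frac{d(h_u,h_v)}{2t-1}.$$
A $(2t-1)$-separating family of Scheffé sets therefore needs a different set for each edge. There are $k\Delta/2\ge\frac12k^{1+1/(8t)}$ edges. Letting $\Delta\to\infty$ gives infinitely many $k$. ∎

## D Proof of Lemma 5

The function $\sum_i\lambda_i\big(d(q,h_i)-(1+6/s)w_i\big)$ is continuous, convex in $q$, and linear in the probability vector $\lambda$. By the minimax theorem, it suffices to find, for each $\lambda$, a distribution $q$ that makes it nonpositive. Since $(1-3/s)(1+6/s)\ge1$ for $s\ge6$, it is enough to achieve
$$\sum_i\lambda_iw_i\ge(1-3/s)\sum_i\lambda_id(q,h_i).\tag{4}$$

Fix $\lambda$. For $x\in\mathcal X$ and $y\in[0,1)$, let $G(x,y)=\sum_i\lambda_i\mathbf 1\{h_i(x)>y\}$. Write $\int$ for $\sum_x\int_0^1dy$, so that $\int G=1$. For $\sigma,g\in[0,1]$, define
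$$\psi_\sigma(g)=\min(g,\sigma)-\sigma g=\min\{g(1-\sigma),\ \sigma(1-g)\}.$$

**Step 1: choosing $q$.** The function $G$ takes finitely many values. Let $\sigma$ be the largest of them for which $\int\mathbf 1\{G\ge\sigma\}\ge1$. Then $\int\mathbf 1\{G>\sigma\}<1$.

For each $x$, the sets $\{y:G>\sigma\}$ and $\{y:G\ge\sigma\}$ are initial intervals, of lengths $q^-(x)\le q^+(x)$. Let $q$ be the convex combination of $q^-$ and $q^+$ with total mass $1$. Then $G\ge\sigma$ for $y<q(x)$ and $G\le\sigma$ for $y>q(x)$. Using $d(q,h_i)=\sum_x(h_i(x)-q(x))_+$, we get
$$\sum_i\lambda_id(q,h_i)=\int G\,\mathbf 1\{y>q(x)\}=\int\min(G,\sigma)-\sigma=\int\psi_\sigma(G).\tag{5}$$

**Step 2: sampling a tuple.** Let $\rho$ be $\frac1s+(1-\frac2s)\sigma$, rounded down to a multiple of $1/s$. Then
$$\rho\in[\tfrac1s,1-\tfrac1s],\qquad\rho\ge(1-\tfrac2s)\sigma,\qquad1-\rho\ge(1-\tfrac2s)(1-\sigma).$$
Hence $\psi_\rho\ge(1-\frac2s)\psi_\sigma$. Also $m=\rho R$ is an integer.

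Draw $j_1,\dots,j_R$ independently from $\lambda$, and let $\hat G(x,y)=\frac1R\#\{a:h_{j_a}(x)>y\}$. Note that $\int\hat G=1$. Each $x$ lies in exactly $m$ of the sets $S_a=S_{J,m,a}$, namely those indexed by the $m$ largest values $h_{j_a}(x)$. Therefore
$$\frac1R\sum_aw_{j_a}\ge\frac1R\sum_a\big(h_{j_a}(S_a)-p(S_a)\big)=\int\min(\hat G,\rho)-\rho=\int\psi_\rho(\hat G).$$
Taking expectations,
$$\sum_i\lambda_iw_i\ge\int\mathbb E\,\psi_\rho(\hat G).\tag{6}$$

**Step 3: the sampling loss.** At each $(x,y)$, the variable $\hat G$ has mean $G$ and variance $v=G(1-G)/R$. We claim that
$$\mathbb E\,\psi_\rho(\hat G)\ge(1-\tfrac1s)\,\psi_\rho(G).\tag{7}$$
Since $\psi_\rho(g)=\psi_{1-\rho}(1-g)$, we may assume $G\le\rho$. Put $\psi=\psi_\rho(G)=G(1-\rho)$. Because $\psi_\rho(g)=g(1-\rho)-(g-\rho)_+$, we must show that $\mathbb E(\hat G-\rho)_+\le\psi/s$.

Suppose first that $\rho-G\ge\frac1{2s}$. The inequality $(u-c)_+\le u^2/(4c)$, valid for $c>0$, gives
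$$\mathbb E(\hat G-\rho)_+\le\frac{sv}2\le\frac{sG}{2R}\le\frac{s^2\psi}{2R}\le\frac\psi s.$$

Otherwise, $G\ge\rho/2$ and $1-G\le\frac32(1-\rho)$. Then $\psi\ge\frac12\rho(1-\rho)\ge\frac1{4s}$, so $v\le\frac{3\psi}{2R}\le\frac{3\psi^2}{s^2}$. Hence
$$\mathbb E(\hat G-\rho)_+\le\mathbb E(\hat G-G)_+\le\frac{\sqrt v}2\le\frac\psi s.$$
This proves (7).

Combining (5), (6) and (7) with $\psi_\rho\ge(1-\frac2s)\psi_\sigma$ gives (4). ∎

## E Proof of Theorem 6

Set
$$\zeta=\tfrac18r^{-3/2},\qquad m=\lceil2/\zeta\rceil,\qquad T=(r+1)m,\qquad\tau=2\alpha/\zeta.$$
Then $m\le17r^{3/2}$ and $T\le23r^{5/2}$. The assumptions on $\alpha$ and $\beta$ give $\tau\le1/(3m)$ and $\beta\le1/(2T)$.

**The instance.** Let $I$ range over the $r$-element subsets of $[k-1]$. A point of the domain consists of $z\in\{\pm1\}^{k-1}$ and one label $y_I\in[m]$ for each $I$. Let $\mu$ be uniform, and write $[g]=\mu\cdot(1+\tau g)$. This is a distribution whenever $\mathbb E_\mu g=0$ and $|g|\le3m$. The hypotheses are $[g_0],\dots,[g_{k-1}]$, where $g_0=0$ and $g_i=z_i$.

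Define
$$M_I=\operatorname{sign}\sum_{i\in I}z_i,\qquad\pi_I=(-1)^{(r-1)/2}\prod_{i\in I}z_i,\qquad\omega=2^{1-r}\binom{r-1}{(r-1)/2}.$$
For $i\in I$, condition on the other $r-1$ bits of $I$. With probability $\omega$ they sum to zero, and then $M_I=z_i=\pi_I$. Otherwise $M_I$ does not depend on $z_i$. It follows that
$$\langle M_I,z_i\rangle=\langle M_I,\pi_I\rangle=\omega.$$
The standard bound $4^{-j}\binom{2j}j\ge1/(2\sqrt j)$ gives $\omega\ge1/\sqrt{2r}$, and so $\omega/(r+1)\ge4\zeta$.

Let $e_{I,0}=M_I-\pi_I$, and let $e_{I,i}=M_I-z_i$ for $i\in I$. Each of these functions has mean zero and $L_1$ norm $1-\omega$. For $b\in[m]$, let $Z_{I,b}=m\,\mathbf 1\{y_I=b\}$. To each $I$ we associate a reference distribution $p_I=[M_I]$ and the $T$ distributions
$$p_{I,i,b}=[g_i+e_{I,i}Z_{I,b}],\qquad i\in I\cup\{0\},\ b\in[m].$$
Each $p_{I,i,b}$ has $\mathrm{OPT}\le\frac\tau2(1-\omega)$. Since $C\le2+\zeta$ and $\alpha=\tau\zeta/2$, any output acceptable for it lies within distance
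$$\tfrac\tau2\big(2(1-\omega)+2\zeta\big).\tag{8}$$

**No output is acceptable for all $T$ distributions.** Fix $I$, and write an arbitrary output as $q=\mu\cdot(1+\tau g)$. At each point of the domain, exactly one $Z_{I,b}$ equals $m$ and the others vanish. Thus, pointwise,
$$\frac1m\sum_b|g-g_i-e_{I,i}Z_{I,b}|\ge\Big(1-\frac2m\Big)|g-g_i|+|e_{I,i}|.$$
At least half of the $r+1$ numbers $g_i$, for $i\in I\cup\{0\}$, equal $M_I$. So $M_I$ is a median of them, and
$$\sum_{i\in I\cup\{0\}}\|g-g_i\|_1\ge\sum_{i\in I\cup\{0\}}\|M_I-g_i\|_1=1+r(1-\omega).$$
Combining the two displays,
$$\frac1T\sum_{i,b}d(q,p_{I,i,b})\ge\frac\tau2\left[\Big(1-\frac2m\Big)\Big(1-\omega+\frac\omega{r+1}\Big)+1-\omega\right]\ge\frac\tau2\big(2(1-\omega)+3\zeta\big).$$
The last step uses $1-\omega+\frac{\omega}{r+1}\le1$, $\frac2m\le\zeta$ and $\frac\omega{r+1}\ge4\zeta$. This average exceeds (8), which proves the claim.

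**Conclusion.** Run the protocol on $p_I$. By the claim, there is a pair $(i,b)$ such that the output is unacceptable for $p_{I,i,b}$ with probability at least $1/T$. Let $p_I'$ be this distribution. When the protocol runs on $p_I'$, the same event has probability at most $\beta\le1/(2T)$. Pinsker's inequality gives
$$\mathrm{KL}(P_I\,\|\,P_I')\ge\frac1{2T^2}.$$

We have $p_I-p_I'=\mu\chi_I$, where
$$\chi_I=\tau\big(\mathbf 1\{i=0\}\,\pi_I-e_{I,i}(Z_{I,b}-1)\big).$$
For $I'\ne I$, the function $\chi_{I'}$ does not depend on $y_I$, while $Z_{I,b}-1$ averages to zero over $y_I$. Together with $\langle\pi_I,\pi_{I'}\rangle=0$, this shows that the $\chi_I$ are pairwise orthogonal. Also
$$\mathbb E_\mu\chi_I^2\le\tau^2\big(1+4(m-1)\big)\le4m\tau^2.$$
Lemma 4 now gives
$$n\ge\frac1{72\,T^2m\tau^2\varepsilon^2}\binom{k-1}r.$$
Since $T^2m\tau^2=O(r^{19/2}\alpha^2)$, the theorem follows. ∎
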